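\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\title{Minimax Option Pricing, One Return at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Xn}{\mathcal{X}^n_{C,\boldsymbol{\zeta}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}
An option can be priced by a game in which an investor hedges it with $n$ trades while an adversary, Nature, moves the price of the asset subject to bounds on its fluctuations. A 2012 theorem of Abernethy, Frongillo and Wibisono says that, for every convex Lipschitz payoff, the value of this game tends to the Black-Scholes price. We give a short proof under the same hypotheses. For the upper bound we exchange Nature's returns for lognormal ones, one at a time, as in Lindeberg's proof of the central limit theorem. In each exchange the linear term is paid for by the hedge, the quadratic term has a favorable sign, and the rest is negligible. For the lower bound Nature plays a stopped geometric Brownian motion. The proof uses no minimax theorem, no weak convergence, and no differential equation.
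\end{abstract}

\section{Introduction}

A \emph{European option} pays its holder an amount $g(x)$ determined by the price $x$ of an asset on a fixed future date. Black and Scholes \cite{bs} showed how to value such a contract when the price follows a geometric Brownian motion (GBM). DeMarzo, Kremer and Mansour \cite{dkm} let an adversary choose the price path, and bounded the value of the option by the worst-case shortfall of a trading strategy.

Abernethy, Frongillo and Wibisono \cite{afw} connected the two views. In their game Nature may choose any continuous random price path whose increments have conditional second moments no larger than those of GBM, and whose returns between trades are small. Their main theorem is that the minimax shortfall converges to the Black-Scholes price as trading becomes more frequent. Their argument passes to the dual game by Sion's theorem, reduces to martingales, finds an optimal martingale of maximal variance by compactness, applies the functional martingale central limit theorem to its logarithm, and ends with a uniform integrability estimate.

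In this paper one Taylor expansion takes the place of all five steps. Consider the hybrid price that follows Nature for $m$ rounds and an independent GBM afterwards. Consecutive hybrids differ in a single return. When we expand the payoff in that return, the expected coefficient of the linear term is known to the investor before the round begins, so she can invest exactly that amount. The coefficient of the quadratic term is nonnegative by convexity, so Nature cannot beat GBM there. A small modification of the payoff, made once at the start, makes the remainder uniformly cubic at every price level.

Three remarks describe the scope of the proof.
\begin{enumerate}
\item Beyond elementary probability and calculus, it uses only optional stopping and the maximal inequality for Brownian motion. Both are stated in Section~\ref{sec:game}, and both are needed only for the lower bound.
\item Both players' strategies are explicit. Nature's strategy also repairs a step in the arXiv version of \cite{afw}, where the process used for the lower bound is not a martingale (Appendix~\ref{app:lower}).
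\item The convergence in law of Nature's optimal dual strategies \cite[Theorem~2]{afw}, an intermediate step in the original argument, is neither used nor reproved.
\end{enumerate}

\subsection*{Previous Work}

The closest work after \cite{afw} is by Abernethy, Bartlett, Frongillo and Wibisono \cite{abfw}, who showed that the Black-Scholes hedge is asymptotically optimal against an adversary with a cumulative budget of squared returns. Their game is different, and in some respects allows Nature more. Their analysis rests on estimates for higher derivatives of the Black-Scholes value function. We borrow from them the plan of bounding the primal game directly with a delta hedge, and the use of payoffs that are affine at large prices. Here, however, only the payoff is expanded, so no time derivative or estimate near expiration is needed.

The exchange argument is due to Lindeberg \cite{lindeberg}. Shafer and Vovk \cite{sv} turned it into a betting strategy, by way of the heat equation, in their game-theoretic central limit theorems. For sums with known mean and uncertain variance, Peng's central limit theorem \cite{peng} gives a Gaussian limit on convex test functions, and Fang, Peng, Shao and Song \cite[Theorem~3.1]{fpss} prove this case by combining Lindeberg's method with Stein's. In the present game the returns are multiplied and their means are up to Nature.

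That the largest volatility is the worst one for a convex payoff is a familiar principle in continuous time \cite{alp,ejs}. Lam and Liu \cite{ll} obtain a Black-Scholes limit when each return is confined to an interval, in which case the game for a convex payoff reduces to a binomial tree. Armstrong and Das \cite{ad} prove pathwise hedging results from Taylor's theorem and the Black-Scholes equation. Our contribution is to arrange these classical ideas into a short and complete proof of the theorem of \cite{afw}.

\section{The Minimax Option Game}\label{sec:game}

\paragraph{Notation.} We write $\R_0=[0,\infty)$ and $s\wedge t=\min(s,t)$. The number of rounds is $n$, and the trading dates are $t_m=m/n$.

\subsection{Problem setting and definitions}

The setting is that of \cite{afw}. Fix a convex $L$-Lipschitz payoff $g\colon\R_0\to\R_0$, a constant $c>0$, and positive numbers $\boldsymbol{\zeta}=(\zeta_n)$ with
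\begin{equation}\label{eq:zeta}
\zeta_n\to0,\qquad \liminf_{n\to\infty}\frac{n\zeta_n^2}{\log n}>16c.
\end{equation}
A \emph{price path} is a continuous stochastic process $X\colon[0,1]\to\R_0$ with $X(0)=1$. Its natural filtration is $(\F_t)$, and its return in round $m$ is $T_m=X(t_m)/X(t_{m-1})-1$.

\begin{definition}
The set $\Xn$ consists of the price paths that almost surely satisfy
\begin{align}
\E[(X(t)-X(s))^2\mid\F_s]&\le(e^{c(t-s)}-1)\,X(s)^2 &&(0\le s\le t\le1),\tag{CVC}\label{eq:cvc}\\
|T_m|&\le\zeta_n &&(1\le m\le n).\tag{ZC}\label{eq:zc}
\end{align}
\end{definition}

We always take $n$ large enough that $\zeta_n<1$. The prices $X(t_m)$ then lie in $(0,2^n]$.

Let $B$ be a standard Brownian motion. The GBM and the \emph{Black-Scholes price} are
\[
G(t)=\exp\big(\sqrt c\,B(t)-ct/2\big),\qquad \beta=\E[g(G(1))].
\]
Both $G(t)$ and $e^{-ct}G(t)^2$ are martingales. The returns $R_m=G(t_m)/G(t_{m-1})-1$ are independent and identically distributed, with
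\begin{equation}\label{eq:moments}
\E[R_m]=0,\qquad \E[R_m^2]=v_n:=e^{c/n}-1,\qquad \E|R_m|^3=O(n^{-3/2}).
\end{equation}
For the last estimate, $|e^w-1|\le|w|e^{|w|}$ gives $|R_1|\le Ue^U/\sqrt n$, where $U=\sqrt{cn}\,|B(1/n)|+c/2$ has Gaussian tails and a law that does not depend on $n$.

We use two textbook facts \cite[Chapter~II]{ry}. A continuous martingale stopped at a stopping time is a martingale in the same filtration (\emph{optional stopping}). Also, for $s,b>0$,
\begin{equation}\label{eq:maximal}
\Prob\Big(\max_{t\le s}|B(t)|\ge b\Big)\le2e^{-b^2/(2s)}.
\end{equation}

\subsection{The option pricing game}

The investor moves first and picks a strategy $A\in\A_n$. It specifies the amount $\Delta_m\in\R$ held in the asset during round $m$, as a measurable function of the path up to time $t_{m-1}$. Nature then picks $X\in\Xn$. The investor's loss and the value of the game are
\[
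L_n(A,X)=\E\Big[g(X(1))-\sum_{m=1}^n\Delta_mT_m\Big],\qquad
V_n=\inf_{A\in\A_n}\ \sup_{X\in\Xn}L_n(A,X).
\]
Positions may be unbounded. We require only that the expectation defining the loss exists in $[-\infty,\infty]$.

\section{The Main Result}

We state the theorem first and then supply the three lemmas behind it.

\begin{theorem}[{\cite[Theorem~1]{afw}}]
$\displaystyle\lim_{n\to\infty}V_n=\beta$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:upper} gives $\limsup_n V_n\le\beta$, and Lemma~\ref{lem:lower} gives $\liminf_n V_n\ge\beta$.
\end{proof}

The first lemma replaces $g$ by a slightly larger payoff whose Taylor remainder is controlled by the return alone, whatever the price.

\begin{lemma}\label{lem:smooth}
For every $\varepsilon>0$ there are a constant $C$ and a smooth convex $f\colon\R_0\to\R$, with $f'$ and $f''$ bounded, such that for all $x\ge0$ and $r\ge-1$,
\begin{gather}
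g(x)\le f(x)\le g(x)+\varepsilon(1+x^2),\label{eq:sandwich}\\
\big|f(x(1+r))-f(x)-xf'(x)\,r-\tfrac12x^2f''(x)\,r^2\big|\le C|r|^3.\label{eq:taylor}
\end{gather}
\end{lemma}

To obtain $f$, take the maximum of $g$ and a steep line, and mollify. The short verification is in Appendix~\ref{app:smooth}.

The second lemma is the exchange argument.

\begin{lemma}\label{lem:upper}
$\limsup_{n\to\infty}V_n\le\beta$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and take $f$ and $C$ from Lemma~\ref{lem:smooth}. Let $A$ be the strategy
\[
\Delta_m=\phi_m(X(t_{m-1})),\qquad\text{where}\quad
\phi_m(x)=\E\big[xG(1-t_m)\,f'\big(xG(1-t_m)\big)\big].
\]
Given any $X\in\Xn$, take $G$ independent of $X$ and put
\[
H_m=X(t_m)\frac{G(1)}{G(t_m)},\qquad Y_m=X(t_{m-1})\frac{G(1)}{G(t_m)}.
\]
The hybrids $H_m$ run from $H_0=G(1)$ to $H_n=X(1)$. Since $H_m=Y_m(1+T_m)$ and $H_{m-1}=Y_m(1+R_m)$, applying \eqref{eq:taylor} to both gives
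\[
f(H_m)-f(H_{m-1})\le Y_mf'(Y_m)(T_m-R_m)+\tfrac12Y_m^2f''(Y_m)(T_m^2-R_m^2)+C\big(|T_m|^3+|R_m|^3\big).
\]
All terms are integrable, because $f'$, $f''$ and the prices $X(t_m)$ are bounded. We take the expectations of the three terms on the right, noting that $R_m$ is independent of $Y_m$.
\begin{itemize}
\item The linear term has expectation $\E[\Delta_mT_m]$. Indeed $\E[R_m]=0$, and $\E[Y_mf'(Y_m)\mid X]=\Delta_m$ because $G(1)/G(t_m)$ has the law of $G(1-t_m)$.
\item The quadratic term has expectation at most $0$. Indeed $f''\ge0$, and \eqref{eq:cvc} together with the independence of $G$ and $X$ gives $\E[T_m^2\mid\F_{t_{m-1}},G]\le v_n$. Hence $\E[T_m^2\mid Y_m]\le v_n=\E[R_m^2\mid Y_m]$.
\item The cubic term has expectation at most $C(\zeta_nv_n+\E|R_1|^3)$, since $|T_m|^3\le\zeta_nT_m^2$ by \eqref{eq:zc}.
\end{itemize}
Summing over $m$, we get
\[
\E\Big[f(X(1))-\sum_{m=1}^n\Delta_mT_m\Big]\le\E[f(G(1))]+Cn\big(\zeta_nv_n+\E|R_1|^3\big).
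\]
By \eqref{eq:sandwich}, the left side is at least $L_n(A,X)$, and $\E[f(G(1))]\le\beta+\varepsilon(1+e^c)$. The last term does not depend on $X$ and is $O(\zeta_n+n^{-1/2})$ by \eqref{eq:moments}. Therefore $\limsup_nV_n\le\beta+\varepsilon(1+e^c)$, and $\varepsilon$ was arbitrary.
\end{proof}

For the third lemma, Nature follows GBM and freezes the price if a return is about to become too large.

\begin{lemma}\label{lem:lower}
$\liminf_{n\to\infty}V_n\ge\beta$.
\end{lemma}

\begin{proof}
By \eqref{eq:zeta} we may take $n$ so large that $n\zeta_n^2\ge16c\log n$ and $\zeta_n/2+c/(2n)\le\log(1+\zeta_n)$. Let $\tau$ be the first time $t$ such that, for some $m$,
\[
t\in[t_{m-1},t_m]\quad\text{and}\quad\sqrt c\,|B(t)-B(t_{m-1})|\ge\zeta_n/2,
\]
with $\tau=1$ if there is no such time. This is a stopping time for the filtration $(\G_t)$ of $B$. Put $X(t)=G(t\wedge\tau)$, a continuous martingale.

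We check that $X\in\Xn$. By the continuity of $B$,
\[
|\log(1+T_m)|\le\zeta_n/2+c/(2n)\le\log(1+\zeta_n),
\]
which gives \eqref{eq:zc}. Next, $N(t)=e^{-c(t\wedge\tau)}X(t)^2$ is a martingale by optional stopping. For $s\le t$ we have $t\wedge\tau\le(t-s)+(s\wedge\tau)$, so
\[
\E[X(t)^2\mid\G_s]\le e^{c(t-s)}e^{c(s\wedge\tau)}\,\E[N(t)\mid\G_s]=e^{c(t-s)}X(s)^2.
\]
As $X$ is a martingale, subtracting $X(s)^2$ and conditioning on $\F_s\subseteq\G_s$ gives \eqref{eq:cvc}.

Against this martingale every strategy has expected earnings zero (see Appendix~\ref{app:lower} for unbounded positions). Since $g\ge0$, it follows that
\[
V_n\ge\E[g(X(1))]\ge\beta-\E\big[g(G(1))\,\mathbf 1\{\tau<1\}\big].
\]
By \eqref{eq:maximal} and a union bound over the rounds, $\Prob(\tau<1)\le2n\,e^{-n\zeta_n^2/(8c)}\le2/n$. Because $g(G(1))$ is integrable, the last expectation tends to $0$.
\end{proof}

\begin{thebibliography}{99}

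\bibitem{abfw} J.~Abernethy, P.~L. Bartlett, R.~M. Frongillo, and A.~Wibisono. How to hedge an option against an adversary: Black-Scholes pricing is minimax optimal. In \emph{Advances in Neural Information Processing Systems 26}, pages 2346--2354, 2013.

\bibitem{afw} J.~Abernethy, R.~M. Frongillo, and A.~Wibisono. Minimax option pricing meets Black-Scholes in the limit. In \emph{STOC}, pages 1029--1040, 2012. Statement numbers refer to arXiv:1202.2585.

\bibitem{ad} J.~Armstrong and P.~Das. An elementary approach to delta and gamma hedging, and the Black--Scholes PDE. arXiv:2601.08730, 2026.

\bibitem{alp} M.~Avellaneda, A.~Levy, and A.~Par\'as. Pricing and hedging derivative securities in markets with uncertain volatilities. \emph{Applied Mathematical Finance}, 2(2):73--88, 1995.

\bibitem{bs} F.~Black and M.~Scholes. The pricing of options and corporate liabilities. \emph{Journal of Political Economy}, 81(3):637--654, 1973.

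\bibitem{dkm} P.~DeMarzo, I.~Kremer, and Y.~Mansour. Online trading algorithms and robust option pricing. In \emph{STOC}, pages 477--486, 2006.

\bibitem{ejs} N.~El~Karoui, M.~Jeanblanc-Picqu\'e, and S.~E. Shreve. Robustness of the Black and Scholes formula. \emph{Mathematical Finance}, 8(2):93--126, 1998.

\bibitem{fpss} X.~Fang, S.~Peng, Q.-M. Shao, and Y.~Song. Limit theorems with rate of convergence under sublinear expectations. arXiv:1711.10649, 2017.

\bibitem{ll} H.~Lam and Z.~Liu. From Black-Scholes to online learning: Dynamic hedging under adversarial environments. arXiv:1406.6084, 2014.

\bibitem{lindeberg} J.~W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift}, 15:211--225, 1922.

\bibitem{peng} S.~Peng. A new central limit theorem under sublinear expectations. arXiv:0803.2656, 2008.

\bibitem{ry} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

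\bibitem{sv} G.~Shafer and V.~Vovk. \emph{Probability and Finance: It's Only a Game!} Wiley, 2001.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Let $a=L+1$ and $h(x)=\max\{g(x),\,ax-a^2/(4\varepsilon)\}$. Then $h$ is convex and $a$-Lipschitz. The line is steeper than $g$, so $h$ is affine on some $[K,\infty)$ with $K>0$. The line is also tangent to the parabola $\varepsilon x^2$, and $g\ge0$, so $g\le h\le g+\varepsilon x^2$.

Take a smooth probability density $\rho$ on $\R$ supported in $[0,\varepsilon/(2a)]$, and set
\[
f(x)=\frac\varepsilon2+\int h(x+s)\rho(s)\,ds.
\]
Then $h\le f\le h+\varepsilon$, which gives \eqref{eq:sandwich}. Moreover $f$ is smooth and convex on $\R_0$ and affine on $[K,\infty)$, so $f'$, $f''$ and $f'''$ are bounded.

Let $P_x$ be the second-order Taylor polynomial of $f$ at $x$, let $M=\frac16\sup|f'''|$, and let $y=x(1+r)$. The left side of \eqref{eq:taylor} is $|f(y)-P_x(y)|$. If $x\le K$, it is at most $M|y-x|^3\le MK^3|r|^3$. If $x>K$, then $P_x=P_K$, and the error vanishes unless $y<K$. In that case $K(1+r)\le y<K$, so the error is at most $M|y-K|^3\le MK^3|r|^3$. Thus \eqref{eq:taylor} holds with $C=MK^3$. \qed

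\section{Remarks on Lemma~\ref{lem:lower}}\label{app:lower}

\paragraph{Unbounded positions.}
Let $X\in\Xn$ be a martingale and let $W_m=\sum_{k\le m}\Delta_kT_k$. Since the loss is defined and $g(X(1))$ is bounded, $\E[W_n]$ exists in $[-\infty,\infty]$. Suppose that $\E[W_m]$ exists. The identity $\E[W_m\mid\F_{t_{m-1}}]=W_{m-1}$ holds on each of the $\F_{t_{m-1}}$-measurable events $\{|W_{m-1}|+|\Delta_m|\le j\}$, and hence almost surely. So $\E[W_{m-1}]$ exists and equals $\E[W_m]$. By backward induction, $\E[W_n]=\E[W_0]=0$.

\paragraph{Why the path is stopped.}
This remark is not needed for the proof. The lower bound in the arXiv version of \cite{afw} uses the process that equals $G$ if all returns of $G$ satisfy \eqref{eq:zc}, and is identically $1$ otherwise. That process is treated there as a martingale, but its first return has mean
\[
\E\big[R_1\mathbf 1\{|R_1|\le\zeta_n\}\big]\;\Prob(|R_1|\le\zeta_n)^{n-1}<0.
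\]
To see the sign, note that the lognormal variable $Z=1+R_1$ satisfies $\E[Z\psi(Z)]=\E[\psi(1/Z)]$ for bounded measurable $\psi$. The range $(1+\zeta_n)^{-1}\le Z\le1+\zeta_n$ therefore contributes zero to the expectation above, and $R_1$ is negative on the remaining range $1-\zeta_n\le Z<(1+\zeta_n)^{-1}$. An investor facing that process could earn arbitrarily much in expectation by selling short. Stopping enforces \eqref{eq:zc} without creating such a drift.

\end{document}
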